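# On the Expressivity and Identifiability of Short-Run Langevin Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based models are often sampled by running Langevin dynamics from noise for a fixed time, far shorter than the mixing time. We ask which distributions such a sampler can produce, and whether its output determines its energy. On a torus of any dimension, we prove that every smooth positive density is produced *exactly* by some time-independent energy, from any initial law and in any prescribed time. On $\mathbb R^d$ the same holds for regular targets satisfying a Poincaré inequality and sources at finite Rényi divergence, with dimension-free bounds on the energy. This covers every Gaussian smoothing of compactly supported data. We then show that in every dimension $d\ge2$, two different energies can carry the same source to the same target in the same time. Among smooth energies, this answers negatively the two-snapshot identifiability question of Hashimoto, Gifford and Jaakkola. Both results rest on an estimate of the time derivative of the log-density by the square root of a kinetic energy.

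## 1 Introduction

A generative model converts a simple source distribution $p_0$ into a target distribution $p_1$. Energy-based models do this with one scalar function $U$ and the Langevin dynamics
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0. \tag{1}$$
There are three ways to ask these dynamics to reach $p_1$.

1. **Infinite horizon.** The choice $U=-\log p_1$ gives convergence to $p_1$ as $t\to\infty$.
2. **Finite horizon, time-dependent energy.** A Schrödinger bridge reaches $p_1$ at a prescribed time $T$ [20].
3. **Finite horizon, time-independent energy.** One function $U$ must give $X_T\sim p_1$.

The third regime is the continuous-time form of the *short-run* sampler of Nijkamp et al. [25]. Such samplers generate realistic data even when the Gibbs measure of the learned energy is far from the data. This raises a question of expressivity: does a suitable $U$ always exist? The targets must be reached without mixing, without a clock, and without a rotational drift. To our knowledge, no general existence result is known, even in dimension one.

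The same equation models cell populations observed at a few time points, and there the question is uniqueness. Hashimoto, Gifford and Jaakkola [15] treat dimension one, and conjecture that two snapshots determine the energy in higher dimensions as well.

We show that the map from $\nabla U$ to the law of $X_T$ is onto but not one-to-one. Specifically:

- We bound the time derivative of the log-density by the square root of the energy, with no curvature assumption (Proposition 3.1).
- We identify the range of short-run samplers on a torus as the set of all smooth positive densities, for every source and horizon (Theorem 4.1).
- We prove exact expressivity on $\mathbb R^d$, with bounds that are polynomial in the ratio of the Poincaré constant to the horizon (Theorem 4.2).
- We prove that two snapshots do not identify the energy when $d\ge2$, on tori and on $\mathbb R^d$ (Theorem 4.4).

Stochastic integration by parts, time reversal and the Leray–Schauder theorem are classical. The new step is to combine the first two into a sublinear a priori estimate, which makes the third applicable arbitrarily far from equilibrium.

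We use one symbol for a law and its density. The norm $\|\cdot\|_q$ is that of $L^q(p_1)$ for functions and of $L^q(\mathbb P)$ for random variables. Related work and all proofs are in the appendix.

## 2 Short-Run Langevin Samplers

The state space $\Omega$ is $\mathbb R^d$ or a flat torus $\mathbb R^d/n\mathbb Z^d$, $n>0$. Any other positive noise level reduces to (1) by rescaling $U$ and $T$.

**Solutions.** A smooth function $U$ is a *solution* for $(p_0,p_1,T)$ if (1) does not explode on $[0,T]$ and $X_T\sim p_1$. We write $\rho_t$ for the law of $X_t$, so a solution has $\rho_0=p_0$ and $\rho_T=p_1$.

**Example 2.1 (Gaussian endpoints).** Let $p_i=\mathcal N(0,s_i^2)$ on $\mathbb R$ and $U(x)=\theta x^2/2$. The variance of $X_T$ is $s_0^2e^{-2\theta T}+(1-e^{-2\theta T})/\theta$, which decreases from $\infty$ to $0$ as $\theta$ runs over $\mathbb R$. Hence there is exactly one solution of this form. It has $\theta<0$ when $s_1^2>s_0^2+2T$. For this reason we do not require $e^{-U}$ to be integrable on $\mathbb R^d$.

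**Probability flux.** Put $L=\Delta-\nabla U\cdot\nabla$, $h_t=\rho_te^U$ and $\ell_t=\log h_t$. The Fokker–Planck equation has the equivalent forms
$$\partial_t\rho=\nabla\cdot(\rho\nabla\ell),\qquad \partial_th=Lh,\qquad \partial_t\ell=L\ell+|\nabla\ell|^2. \tag{2}$$
Thus $-\nabla\ell_t$ is the velocity of the probability flux.

**Excess energy.** For a solution, define
$$u=U+\log p_1=\ell_T,\qquad G=\Delta+\nabla\log p_1\cdot\nabla,$$
and fix the additive constant by $\int u\,p_1=0$. The function $u$ measures the gap between the short-run energy and the equilibrium energy. Evaluating (2) at time $T$ gives
$$Gu=S,\qquad\text{where } S:=\partial_t\log\rho_t\big|_{t=T}. \tag{3}$$
The operator $G$ depends only on the target. The *time score* $S$ depends on $u$ through the whole evolution.

## 3 Kinetic Energy and the Time Score

Define the integrated kinetic energy and the drop of $\ell$ along a trajectory by
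$$A=\int_0^T|\nabla\ell_t(X_t)|^2dt,\qquad D=\ell_0(X_0)-\ell_T(X_T).$$

**Proposition 3.1.** *Let $\Omega$ be a torus, $U$ smooth, and $p_0$ smooth and positive. For every $q\ge2$:*

*(a)* $\ \|A\|_q\le2\|D_+\|_q+4q$.

*(b)* $\ T\|S(X_T)\|_q\le2\sqrt q\,\big(\|D_+\|_q+2q\big)^{1/2}$.

*(c) The path lifted to $\mathbb R^d$ satisfies* $\ \mathbb E\sup_{t\le T}|X_t-X_0|\le(T\,\mathbb EA)^{1/2}+3\sqrt{dT}$.

For a solution, $D$ is at most linear in $u$. Part (b) therefore bounds the right side of (3) by the *square root* of the size of $u$, while the left side is linear in $u$. A solution cannot be arbitrarily large.

## 4 Expressivity and Identifiability

### 4.1 Exact Expressivity on a Torus

For smooth $U$, the law of $X_T$ is smooth and positive. This is the only restriction.

**Theorem 4.1 (Compact setting).** *Let $\Omega$ be a torus of dimension $d\ge1$. For every probability measure $p_0$, every smooth positive density $p_1$ and every $T>0$, there is a solution.*

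In particular, the sampler may start from a single point.

### 4.2 Exact Expressivity on Euclidean Space

We assume that, for some $C_P,R<\infty$ and $r\in(1,\infty)$,
$$\operatorname{Var}_{p_1}f\le C_P\int|\nabla f|^2p_1\quad\text{for all }f\in H^1(p_1),\qquad \|p_0/p_1\|_r\le R. \tag{4}$$
Set
$$r'=\frac r{r-1},\qquad q_0=\max(2,\log R),\qquad a=4(r')^{3/2}\,\frac{C_P}T.$$

**Theorem 4.2 (Euclidean setting).** *Let $p_1$ be a positive Schwartz density on $\mathbb R^d$, and assume (4). For every $T>0$ there is a solution such that, for all $q\ge q_0$,*
$$\|u\|_q\le a(1+a)\,q^3,\qquad C_P\|Gu\|_q\le a(1+a)\,q^2. \tag{5}$$

The horizon may be arbitrarily short compared with the relaxation time $C_P$. The dimension enters (5) only through the constants in (4).

**Corollary 4.3 (Smoothed data).** *Let $p_0$ be a nondegenerate Gaussian, and let $p_1=\mu*\mathcal N(0,s^2I)$, where $\mu$ is a compactly supported probability measure and $s>0$. There is a solution for every $T>0$.*

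### 4.3 Two Snapshots Do Not Determine the Energy

**Theorem 4.4 (Non-identifiability).** *Let $d\ge2$, and let $\Omega$ be a torus or $\mathbb R^d$. There are smooth positive densities $p_0,p_1$ and a horizon $T$ with two solutions $U,\tilde U$ such that $\nabla U\ne\nabla\tilde U$. On $\mathbb R^d$, the horizon can be prescribed, and both densities are proportional to one Gaussian outside a compact set.*

Marginals constrain a probability flux only through its divergence [17, 22]. Two snapshots therefore leave the circulation of the time-integrated flux undetermined. One might expect the gradient condition to fix it, since sending more mass along a route should require a larger energy drop.

Timing defeats this expectation. Our example has four wells on a ring. A small late inflow into one well forces that well to drain faster, because its final mass is prescribed. Most of its mass then reaches the next well earlier, and the next well must drain more slowly. The route can thus carry more mass with a smaller total energy drop.

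## 5 Conclusion

Under the hypotheses above, stopping Langevin dynamics early costs no expressivity: a time-independent energy reaches the target exactly at any prescribed time. What is lost is identifiability. A perfect fit to two snapshots need not recover the energy that generated them, even with unlimited data and a known noise level.

**Limitations.** The results concern continuous time and unrestricted smooth energies, and the existence proofs give no training algorithm. We do not claim that (5) is sharp. The two energies of Theorem 4.4 on $\mathbb R^d$ satisfy (5), but we do not prove that their Gibbs measures are finite. On a torus this issue does not arise.

# Appendix

Appendix A compares our results with earlier work. Appendix B contains the proofs.

## A Related Work

**Short-run energy-based models.** Nijkamp et al. [25] interpret non-convergent sampling as a generator trained by moment matching. Agoritsas et al. [1] analyze which statistics are reproduced at stationary points of such training. We prove that an energy matching the entire target law exists.

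**Reaching a prescribed marginal.** Finite-time controllability of the Fokker–Planck equation is known with time-dependent drifts [7, 9, 20]. The closest time-homogeneous results are those of Noble [26] and Ekström et al. [8]. They concern one-dimensional generalized martingale diffusions and choose the speed measure. De Nitti and Fernández-Real [6] construct noiseless autonomous transports, whose velocity fields need not be continuous or gradients. Here the noise is fixed, the drift is a smooth gradient, and the dimension is arbitrary. Isakov [18] recovers parabolic sources and coefficients from final data under monotonicity conditions, which we do not assume.

**Identifiability from snapshots.** A gradient drift is determined by the full path of marginals [19]. Guan et al. [13] identify the diffusivity too, away from equilibrium. Three snapshots suffice within finite or countable candidate classes [13, 15]. Nguyen and Malysheva [24] obtain sharp snapshot counts for non-gradient drifts with Gaussian marginals. Theorem 4.4 concerns two snapshots and gradient drifts.

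**Stochastic tools.** Identity (6) below is the trajectorial entropy dissipation formula [11]. Identity (7) is an integration by parts of Bismut–Elworthy–Li type [4, 10]. Proposition 3.1(c) uses the forward–backward decomposition of Lyons and Zheng [23]. The rates in our four-state model are those of Scharfetter and Gummel [14].

## B Proof of Theoretical Results

### B.1 Proof of Proposition 3.1

(a) The densities are smooth and positive on $[0,T]\times\Omega$. By [16], $Y_s=X_{T-s}$ solves
$$dY_s=(-\nabla U+2\nabla\ell_{T-s})(Y_s)\,ds+\sqrt2\,d\bar W_s$$
for a Brownian motion $\bar W$. Itô's formula and (2) give
$$D=A+\sqrt2\,\bar N,\qquad \bar N=\int_0^T\nabla\ell_{T-s}(Y_s)\cdot d\bar W_s. \tag{6}$$
The quadratic variation of $\bar N$ is $A$, so
$$\mathbb Ee^{(A-2D)/4}=\mathbb Ee^{-\bar N/\sqrt2-A/4}\le1.$$
Thus $\mathbb P(A-2D>4s)\le e^{-s}$. An exponential variable of mean one has $L^q$ norm at most $q$, which proves (a).

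(b) Let $f$ be smooth and $g_t=e^{(T-t)L}f$. Since $U$ does not depend on time, $\partial_t\rho_t$ also solves the Fokker–Planck equation. Hence $\int g_t\,\partial_t\rho_t$ is constant in $t$. Averaging over $t$ and using (2),
$$T\,\mathbb E[f(X_T)S(X_T)]=-\mathbb E\int_0^T(\nabla g_t\cdot\nabla\ell_t)(X_t)\,dt.$$
Put $N=\int_0^T\nabla\ell_t(X_t)\cdot dW_t$. We have $f(X_T)=g_0(X_0)+\sqrt2\int_0^T\nabla g_t(X_t)\cdot dW_t$. By the Itô isometry, the right side above equals $-\mathbb E[f(X_T)N]/\sqrt2$. Therefore
$$S(X_T)=-\frac1{\sqrt2\,T}\,\mathbb E[N\mid X_T]. \tag{7}$$
The Burkholder–Davis–Gundy inequality with the constant of [5] states that $\|N\|_q\le2\sqrt q\,\|A^{1/2}\|_q$. So $T\|S(X_T)\|_q\le\sqrt{2q}\,\|A\|_q^{1/2}$, and (a) gives (b).

(c) Subtracting the forward and backward equations cancels $\nabla U$:
$$X_t-X_0=-\int_0^t\nabla\ell_s(X_s)\,ds+\frac{W_t-(\bar W_T-\bar W_{T-t})}{\sqrt2}.$$
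Apply Cauchy–Schwarz to the integral and Doob's inequality to each of the two Brownian motions. ∎

### B.2 Proof of Theorem 4.1

We first record that $h_T$ is one derivative smoother than $U$.

**Lemma B.1.** *Let $B'\Subset B$ be balls, $k\ge1$, and $\|U\|_{C^{k,1/2}(B)}\le K$. Let $h\ge0$ solve $\partial_th=Lh$ on $[T/2,T]\times B$, with $\int_Bh_te^{-U}\le1$. Then*
$$\|h_T\|_{C^{k+1,1/2}(B')}\le C(k,K,T,B,B').$$

*Proof.* The local $L^1$-to-$L^\infty$ estimate bounds $h$ on a smaller backward cylinder. The coefficients are time-independent and bounded in $C^{k-1,1/2}$, so the interior Schauder estimates apply. See [21] for both estimates. ∎

We use the Leray–Schauder theorem in the following form [12, Theorem 11.6]. Let $\mathcal B$ be a Banach space, and let $\Phi:\mathcal B\times[0,1]\to\mathcal B$ be continuous and compact, with $\Phi(\cdot,0)=0$. If the fixed points of $\Phi(\cdot,\theta)$ are bounded uniformly in $\theta$, then $\Phi(\cdot,1)$ has a fixed point.

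*The map.* Let $\mathcal B=\{u\in C^{1,1/2}(\Omega):\int up_1=0\}$. Given $(u,\theta)$, set $U=u-\log p_1$ and start (1) from
$$\theta p_0+(1-\theta)\frac{e^{-U}}{\int e^{-U}}.$$
The transition density with respect to $e^{-U}dx$ is symmetric and solves the backward equation. Thus $h_t=\rho_te^U$ is a classical solution of $\partial_th=Lh$ for $t>0$. Define
$$\Phi(u,\theta)=\log h_T-\int p_1\log h_T.$$
At $\theta=0$ the process is stationary, so $\Phi(u,0)=0$.

For $u$ in a bounded set, Lemma B.1 bounds $h_T$ in $C^{2,1/2}$. The parabolic Harnack inequality and $\int h_te^{-U}=1$ bound it away from zero. Hence $\Phi$ is compact. If $(u_n,\theta_n)\to(u,\theta)$, the terminal laws converge in total variation by Girsanov's theorem. Together with compactness, this proves continuity.

*Fixed points.* Suppose $u=\Phi(u,\theta)$. Then $\rho_T=h_Te^{-u}p_1$ is a constant multiple of $p_1$. So $\rho_T=p_1$ and $u=\log h_T$. Repeated use of Lemma B.1 shows that $u$ is smooth.

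*The a priori bound.* Below, $C$ depends only on $\Omega,p_1,T$. Put
$$t_0=\min\{T/2,\ (1+\|\nabla U\|_\infty)^{-2}\}.$$
Rescaling time by $t_0$ and space by $\sqrt{t_0}$ makes the drift at most one. Aronson's Gaussian upper bound [2], summed over the lattice, then bounds the transition density at time $t_0$ by $Ct_0^{-d/2}$. By the Markov property, $\rho_{T/2}\le Ct_0^{-d/2}$ for every initial law. Consequently
$$\sup\ell_{T/2}-\inf\ell_T\le C(1+\|u\|_{\mathcal B}).$$
Apply Proposition 3.1(b) on $[T/2,T]$ with $q=2d$. The Sobolev embedding, the elliptic $W^{2,q}$ estimate for mean-zero functions, and (3) yield
$$\|u\|_{\mathcal B}\le C\|u\|_{W^{2,2d}}\le C\|Gu\|_{2d}\le C(1+\|u\|_{\mathcal B})^{1/2}.$$
The fixed points are therefore uniformly bounded. A fixed point at $\theta=1$ gives the required solution. ∎

### B.3 Proof of Theorem 4.2 and Corollary 4.3

Fix $T,C_P,r,R$. Call a solution *tame* if it satisfies (5) and
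$$\mathbb E\sup_{t\le T}|X_t-X_0|\le3\sqrt T\,\big(\sqrt d+(r'q_0)^{3/2}(1+a)\big). \tag{8}$$

**Lemma B.2.** *On a torus, if $p_0,p_1$ are smooth and positive and satisfy (4), then every solution is tame.*

*Proof.* Let $K=\sup_{q\ge q_0}\|u\|_q/q^3$, which is finite because $u$ is bounded. Fix $q\ge q_0$ and put $\omega=p_0/p_1$. Then
$$D=\log\omega(X_0)+u(X_0)-u(X_T).$$
Hölder's inequality gives
$$\|u(X_0)\|_q\le R^{1/q}\|u\|_{r'q}\le e(r'q)^3K.$$
Markov's inequality gives $\mathbb P(\log\omega(X_0)>r'\log R+s)\le e^{-(r-1)s}$, so $\|(\log\omega(X_0))_+\|_q\le2r'q$. It follows that
$$\|D_+\|_q+2q\le4(r'q)^3(K+1). \tag{9}$$
By (3) and Proposition 3.1(b),
$$C_P\|Gu\|_q\le aq^2\sqrt{K+1}. \tag{10}$$

Let $\Pi$ be the projection onto constants in $L^2(p_1)$. The operator $e^{sG}-\Pi$ has norm at most $e^{-s/C_P}$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^q$ is at most $2e^{-2s/(qC_P)}$. Since $u=-\int_0^\infty(e^{sG}-\Pi)Gu\,ds$,
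$$\|u\|_q\le qC_P\|Gu\|_q\le aq^3\sqrt{K+1}.$$
Thus $K\le a\sqrt{K+1}$, which implies $\sqrt{K+1}\le1+a$. With (10), this proves (5).

Finally, (9) and Proposition 3.1(a) give $\mathbb EA\le8(r'q_0)^3(1+a)^2$. Part (c) then gives (8). ∎

**Lemma B.3.** *Let $U_n$ be tame solutions for $(p_0^n,p_1^n,T)$ on $\Omega_n$, with common constants. Suppose that either $\Omega_n=\Omega$ for all $n$, or $\Omega_n=\mathbb R^d/n\mathbb Z^d$ and $\Omega=\mathbb R^d$. In the second case, identify $\Omega_n$ with its centered fundamental cube. Suppose that $p_0^n\to p_0$ in $L^1$ and $p_1^n\to p_1$ in $C^\infty_{\rm loc}$, where $p_1$ is a positive probability density. Then a subsequence of $U_n$ converges in $C^\infty_{\rm loc}$ to a tame solution for $(p_0,p_1,T)$.*

*Proof.* By (5), $u_n$ and $G_nu_n$ are bounded in $L^q_{\rm loc}$ for every $q$. Interior elliptic estimates bound $u_n$ in $C^{1,1/2}_{\rm loc}$. Since $e^{u_n}=h^n_T$, Lemma B.1 and induction give local bounds on all derivatives. Extract a limit $U$. Fatou's lemma gives (5), and the uniform $L^2$ bound preserves the mean-zero normalization.

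Lift the processes to $\mathbb R^d$ when necessary, starting them in the fundamental cube. By Girsanov's theorem, their laws stopped on leaving a fixed ball converge in total variation to the stopped law for $U$. By (8), the probability of leaving the ball tends to zero as its radius grows, uniformly in $n$.

So the limiting process does not explode on $[0,T]$, and the unstopped path laws converge in total variation. This gives (8) and $X_T\sim p_1$ for the limit. ∎

*Proof of Theorem 4.2.* Let $p_1^n$ and $\bar p_0^n$ be the images of $p_1$ and $p_0$ on $\mathbb R^d/n\mathbb Z^d$. Since $p_1$ is Schwartz, $p_1^n$ is smooth and positive, and converges to $p_1$ in $C^\infty_{\rm loc}$.

Both conditions in (4) are inherited with the same constants. For the first, test with periodic functions. For the second, note that $\bar p_0^n/p_1^n$ is a conditional expectation of $p_0/p_1$ under $p_1$.

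Set $p_0^n=p_1^n\,e^{s_nG_n}(\bar p_0^n/p_1^n)$, with $s_n>0$ so small that $\|p_0^n-\bar p_0^n\|_{L^1}\le1/n$. This density is smooth and positive. It still satisfies (4), because the semigroup contracts $L^r(p_1^n)$. Theorem 4.1 gives solutions for $(p_0^n,p_1^n,T)$. They are tame by Lemma B.2, and Lemma B.3 completes the proof. ∎

*Proof of Corollary 4.3.* The density $p_1$ is positive and Schwartz. Every Gaussian convolution of a compactly supported measure satisfies a Poincaré inequality [3]. Also $p_1(x)\ge ce^{-|x|^2/s^2}$, so $\int p_0^rp_1^{1-r}<\infty$ for $r>1$ close enough to one. ∎

### B.4 Proof of Theorem 4.4

If tame solutions were unique, Lemma B.3 would make them continuous in the data. We construct a family of data whose solutions approximate those of a four-state model, and show that this model rules out such continuity.

**The four-state model.** Take the cycle with states $0,1,2,3$. Set
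$$m_0=e^{-1},\qquad m_1=e^{-10},\qquad m_2=\tfrac{10}9(e^{-1}-e^{-10}),\qquad m_3=2-m_0-m_1-m_2.$$
With $b=10^{-3}$ and a parameter $\lambda>0$, define symmetric edge weights
$$c_{01}=m_0/b,\qquad c_{12}=m_1/b,\qquad c_{23}=m_2,\qquad c_{03}=m_0/\lambda.$$
For $\eta>0$ let $\beta_\eta(x)=x/(1-e^{-x/\eta})$, extended continuously at zero. Let $\beta_0(x)=x_+$. Then $0\le\beta_\eta-\beta_0\le\eta$.

We say that $\zeta\in\mathbb R^4$ solves $(F_{\eta,\lambda})$ if the system
$$M_i'=\sum_{j\sim i}(k_{ji}M_j-k_{ij}M_i),\qquad k_{ij}=\frac{c_{ij}}{m_i}\beta_\eta(\zeta_i-\zeta_j), \tag{11}$$
carries $M(0)=(1,1,0,0)$ to $M(1)=m$. Write $\xi=\zeta_0-\zeta_1$.

**Lemma B.4.** *There are $0<\lambda_-<\lambda_+$ and $\xi_*>0$ such that every solution of $(F_{0,\lambda})$ has the following properties.*

*(a) If $\lambda=\lambda_-$, then $\xi<0$.*

*(b) If $\xi=0$, then $\lambda>1$.*

*(c) If $\xi=\xi_*$, then $\lambda<1$.*

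*(d) If $\lambda=\lambda_+$, then $\xi>\xi_*$.*

*Moreover, if $\eta_n\to0$ and $\lambda_n\to\lambda>0$, then any solutions of $(F_{\eta_n,\lambda_n})$ have a subsequence converging, modulo constants, to a solution of $(F_{0,\lambda})$.*

*Proof.* For $\eta=0$, mass moves only toward smaller $\zeta$. Write $\kappa=k_{01}$, $\alpha=k_{12}$ and $\sigma=k_{23}$.

Suppose $\xi\ge0$, so that $\kappa=\xi/b$. State 1 can lose mass only to state 2, which forces $\alpha\ge10$. State 2 then receives at least $1-m_1>m_2$. It can lose mass only to state 3, so $\sigma>0$. Hence $\zeta_0\ge\zeta_1>\zeta_2>\zeta_3$. State 0 receives nothing, so $\kappa+k_{03}=1$. Computing $\zeta_0-\zeta_3$ along both routes gives
$$\lambda(1-\kappa)=b\kappa+b\alpha+\sigma. \tag{12}$$
In particular $\lambda\ge10b$, which proves (a) with $\lambda_-=b$.

Still assuming $\xi\ge0$, we have
$$M_1(t)=e^{-\alpha t}+\kappa\,\frac{e^{-t}-e^{-\alpha t}}{\alpha-1},\qquad M_2(1)=\int_0^1\alpha M_1(t)\,e^{-\sigma(1-t)}dt.$$
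Here $M_1(1)$ is strictly decreasing in $\alpha$, and $M_2(1)$ is strictly decreasing in $\sigma$. If $\kappa=0$, it follows that $\alpha=10$ and $\sigma=1$. Then (12) gives $\lambda=1.01$, proving (b).

Set
$$\kappa_*=19\,\frac{e^{-10}-e^{-20}}{e^{-1}-e^{-20}}<0.003,\qquad \xi_*=b\kappa_*.$$
If $\xi=\xi_*$, then $\alpha=20$. If also $\sigma\ge0.96$, we would have
$$M_2(1)\le e^{-1}e^{0.04}\cdot\tfrac{20}{19}(1+\kappa_*)<1.1\,e^{-1}<m_2.$$
So $\sigma<0.96$, and (12) gives $\lambda<0.981/0.997<1$. This proves (c).

For (d), suppose $\xi\le\xi_*$, of either sign. Then $\kappa\le\kappa_*$, and $m_0\ge e^{-\kappa-k_{03}}$ forces $k_{03}\ge1/2$. If $\alpha>0$, state 1 is fed only by state 0, so $m_1\le e^{-\alpha}+2\kappa_*/\alpha$. If $\sigma>0$, state 2 is fed only by state 1, so $m_2\le2\alpha/\sigma$. Thus $\alpha$ and $\sigma$ are bounded by absolute constants, and so is
$$\lambda/2\le\zeta_0-\zeta_3\le\xi_*+b\alpha+\sigma.$$
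This proves (d) for large $\lambda_+$.

For the last claim, pass to a subsequence on which the ordering of the $\zeta_i$ is fixed and each rate converges in $[0,\infty]$. Suppose some rate diverges, and take the highest state $i$ with a diverging exit rate. Its entry rates from higher states are bounded by this choice, and those from lower states are $O(\eta_n)$. Hence $M_i(1)\to0$, contradicting $m_i>0$. All rates, and therefore all differences $\zeta_i-\zeta_j$, are bounded. We can now pass to the limit in (11). ∎

**The data.** By Brownian scaling, it suffices to treat one horizon, on $\mathbb R^d$ or on the torus of side $4$. Let $\gamma$ be the standard Gaussian density or the uniform density, respectively.

Let the *wells* $V_0,\dots,V_3$ be the unit cubes centered at $(\pm1,\pm1,0,\dots,0)$, labeled cyclically. Adjacent wells $V_i,V_j$ are separated by a unit cube, which we call the *gap* $ij$. On these three cubes, use a longitudinal coordinate $y$ that ranges over $(-1,0)$ on $V_i$, over $[0,1]$ on the gap, and over $(1,2)$ on $V_j$. Let $x'$ be the centered transverse coordinates.

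Fix a smooth, even, log-concave probability density $\varphi$ that is constant near zero and positive exactly on $(-\frac12,\frac12)$. Let $\mu_i$ be the translate of $\varphi^{\otimes d}$ to $V_i$, and put
$$\nu_{ij}(y,x')=\frac{\varphi\big(\operatorname{dist}(y,[-\frac12,\frac32])\big)}{\varphi(0)}\,\varphi^{\otimes(d-1)}(x').$$
These densities are smooth and log-concave, so they satisfy Poincaré inequalities, as does $\gamma$. Moreover $\mu_i\le C\nu_{ij}$ and $\mu_i\le C\gamma$.

For $\eta,\varepsilon\in(0,1)$ and $\lambda\in[\lambda_-,\lambda_+]$, define
$$p=\sum_im_i\mu_i+\varepsilon\eta\sum_{\text{edges}}c_{ij}\nu_{ij}+\varepsilon^2\gamma,$$
$$p_1\propto p,\qquad p_0\propto\mu_0+\mu_1+\varepsilon^2\gamma,\qquad T=1/\varepsilon.$$
Both normalizing constants tend to $2$ as $\varepsilon\to0$. From now on, $C$ may depend on $\eta$, but not on $\varepsilon$ or $\lambda$.

Write $\mathcal E(f,g)=T\int\nabla f\cdot\nabla g\,p$ and $\mathcal E(f)=\mathcal E(f,f)$. For $\nu\in\{\mu_i,\nu_{ij},\gamma\}$, the Poincaré inequality and the bound $\mu_i\le C\nu$ give
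$$\int(f-\mu_i(f))^2\,\nu\le C\int|\nabla f|^2\,\nu.$$
Summing with the weights in $p$, and comparing adjacent wells through $\nu_{ij}$, we obtain
$$\int f^2p\le C\varepsilon\,\mathcal E(f)+C\max_i\mu_i(f)^2,\qquad(\mu_i(f)-\mu_j(f))^2\le C\mathcal E(f). \tag{13}$$

Applied to $f-\mu_0(f)$, this shows that $p_1$ satisfies a Poincaré inequality with $C_P=CT$. Also $p_0\le Cp_1$. Thus (4) holds with $r=2$ and with $R$ and $a$ independent of $\varepsilon,\lambda$. Tame solutions with these constants exist by Appendices B.2 and B.3. Each satisfies
$$\|u\|_2+T\|Gu\|_2\le C,\qquad\mathcal E(u)=-T\int u\,Gu\,p\le C. \tag{14}$$
On $\mathbb R^d$, the integration by parts follows by the usual cutoff argument, since $u,Gu\in L^2(p)$. In particular, the well averages $\mu_i(u)$ are bounded.

**Lemma B.5.** *Fix $\eta$. Consider tame solutions along a sequence with $\varepsilon\to0$, $\lambda_\varepsilon\to\lambda$ and $\mu_i(u)\to z_i$. Then $\eta z$ solves $(F_{\eta,\lambda})$.*

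*Proof. Step 1: fluxes through the gaps.* Suppose $\mathcal E(f^\varepsilon)$ is bounded and $\mu_i(f^\varepsilon)\to f_i$. For an edge $ij$, let
$$F^\varepsilon(y)=\int f^\varepsilon(y,x')\,\varphi^{\otimes(d-1)}(x')\,dx'.$$
The $\nu_{ij}$ term of the energy bounds $(F^\varepsilon)'$ in $L^2(-\frac12,\frac32)$, so these functions are equicontinuous there. Since $\operatorname{Var}_{\mu_i}f^\varepsilon=O(\varepsilon)$, they converge to $f_i$ in $L^2_{\rm loc}(-\frac12,0)$. Hence $F^\varepsilon(0)\to f_i$. Likewise $F^\varepsilon(1)\to f_j$.

Let $J$ be a fixed bounded vector field that vanishes on the wells and equals $J_{ij}\nabla y$ on each gap, with $J_{ij}$ constant. Then
$$T\int J\cdot\nabla f^\varepsilon\,p\longrightarrow\eta\sum_{\text{edges}}c_{ij}J_{ij}(f_j-f_i). \tag{15}$$
Indeed, each gap contributes $\eta c_{ij}J_{ij}(F^\varepsilon(1)-F^\varepsilon(0))$, and the $\gamma$ term is $O(\sqrt\varepsilon)$.

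*Step 2: replacing the energy.* Let $\bar u$ be a compactly supported Lipschitz function that equals $z_i$ on $V_i$ and is affine in $y$ on each gap. Put $w=u-\bar u$. Its energy is bounded and $\mu_i(w)\to0$, so (13) gives $\|w\|_2\to0$.

By (14), $\mathcal E(u,w)=-T\int w\,Gu\,p\to0$. By (15) with $J=\nabla\bar u$, also $\mathcal E(\bar u,w)\to0$. Therefore $\mathcal E(w)\to0$.

Let $\bar X$ be the Langevin process with energy $\bar u-\log p$ and initial law $p_0$. Its drift is a Lipschitz field plus a bounded field, and it is reversible for $e^{-\bar u}p$. Write the law of $\bar X_{sT}$ as $\frac12H_s\,e^{-\bar u}p$ for $s\in[0,1]$. Since $H_0\le C$, we have $0\le H_s\le C$. Girsanov's theorem, after localization, gives
$$\mathrm{KL}\big(\operatorname{Law}(\bar X_T)\,\|\,p_1\big)\le\frac14\,\mathbb E\int_0^T|\nabla w(\bar X_t)|^2dt\le C\mathcal E(w)\to0. \tag{16}$$

*Step 3: the limiting dynamics.* Choose compactly supported Lipschitz functions $\psi_i$ as follows. Let $\psi_i=1$ on $V_i$, and let $\psi_i=0$ on the other wells and on the gaps not adjacent to $V_i$. On the gap from $V_i$ to $V_j$, let
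$$\psi_i(y)=1-\frac{\int_0^ye^{\bar u}}{\int_0^1e^{\bar u}}.$$
On this gap,
$$e^{-\bar u}\,\partial_y\psi_i=-e^{-z_i}\beta_1(z_i-z_j)=-e^{-z_j}\beta_1(z_j-z_i). \tag{17}$$

Set $M_i^\varepsilon(s)=\int\psi_iH_se^{-\bar u}p$. Then
$$M_i^\varepsilon(s)=m_ie^{-z_i}\mu_i(H_s)+O(\varepsilon),\qquad(M_i^\varepsilon)'(s)=-T\int e^{-\bar u}\nabla\psi_i\cdot\nabla H_s\,p.$$
The spectral theorem gives $\mathcal E(H_s)\le C/s$, so $|(M_i^\varepsilon)'(s)|\le Cs^{-1/2}$. Along a subsequence, $M^\varepsilon\to M$ uniformly on $[0,1]$. Consequently $\mu_i(H_s)\to e^{z_i}M_i(s)/m_i$.

For each $s>0$, apply (15) with $f^\varepsilon=H_s$ and $J=e^{-\bar u}\nabla\psi_i$. By (17) and dominated convergence, $M$ solves (11) with rates
$$k_{ij}=\frac{\eta c_{ij}}{m_i}\beta_1(z_i-z_j)=\frac{c_{ij}}{m_i}\beta_\eta(\eta z_i-\eta z_j).$$
The definition of $p_0$ gives $M(0)=(1,1,0,0)$. Pinsker's inequality and (16) give $M(1)=m$. ∎

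*Proof of Theorem 4.4.* Suppose that the tame solution is unique for every $\eta,\varepsilon,\lambda$. By Lemma B.3, the map
$$\lambda\longmapsto\zeta(\lambda)=\eta\,(\mu_i(u))_{i=0}^3$$
is then continuous on $[\lambda_-,\lambda_+]$. By Lemma B.5 and compactness, we can choose $\varepsilon=\varepsilon(\eta)$ so that its graph lies within distance $\eta$ of
$$\{(\lambda,\zeta):\lambda\in[\lambda_-,\lambda_+],\ \zeta\text{ solves }(F_{\eta,\lambda})\}.$$

Write $\xi_\eta(\lambda)=\zeta_0(\lambda)-\zeta_1(\lambda)$ for this choice. By the last part of Lemma B.4, every sequence $(\lambda_\eta,\xi_\eta(\lambda_\eta))$ with $\eta\to0$ has a subsequence converging to a pair $(\lambda,\xi)$ that comes from a solution of $(F_{0,\lambda})$.

Parts (a) and (d) of that lemma therefore give $\xi_\eta(\lambda_-)<0$ and $\xi_\eta(\lambda_+)>\xi_*$ for small $\eta$. By the intermediate value theorem, there are $\lambda'_\eta<\lambda''_\eta$ with
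$$\xi_\eta(\lambda'_\eta)=0,\qquad\xi_\eta(\lambda''_\eta)=\xi_*.$$
Along a subsequence, these converge to $\lambda'\le\lambda''$. But part (b) gives $\lambda'>1$, and part (c) gives $\lambda''<1$. This is a contradiction.

Some member of the family thus has two distinct tame solutions. Both have the same normalization, so their gradients differ. ∎
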